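\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=65pt]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\overline{X}}
\newcommand{\At}{\widetilde{A}}
\newcommand{\RC}{\mathcal{RC}}
\newcommand{\SW}{\mathcal{SW}}
\newcommand{\CV}{\mathcal{CV}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\mm}{\mathfrak{m}}

\title{Recursive computation of the invariant distributions of Feller processes:\\
A proof without growth control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Pag\`es and Rey on the almost sure convergence of the weighted empirical measures of the decreasing step Milstein scheme, for a weakly mean reverting diffusion and test functions with polynomial growth. One elementary inequality yields both tightness and the identification of the limit, and no martingale increment has to be estimated. The original statement fails for a small set of exponents. We determine this set exactly and prove the theorem everywhere else, under fewer assumptions. The same argument gives the two companion results, for exponential test functions and for censored jump processes, once their hypotheses are corrected.
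\end{abstract}

\section{Introduction}

In this paper, we study the approximation of the invariant distributions of a Feller process $(X_t)_{t\geqslant0}$ by the random measures
\begin{equation}\label{eq:nu}
\nu_n^\eta=\frac1{H_n}\sum_{k=1}^n\eta_k\,\delta_{\X_{k-1}},\qquad H_n=\sum_{k=1}^n\eta_k,
\end{equation}
where $(\X_n)$ is a discretization scheme with steps $\gamma_n\to0$ and $(\eta_n)$ is a sequence of weights. Our aim is a simpler proof of the convergence results of Pag\`es and Rey \cite{PR19}.

Averages along one path of a constant step scheme were analyzed in \cite{Talay}, and the convergence in law of decreasing step schemes in \cite{BHW}. The almost sure convergence of \eqref{eq:nu} is due to Lamberton and Pag\`es \cite{LP02} for the Euler scheme. It was extended to weak mean reversion in \cite{LP03}, to exponential test functions in \cite{Lem05,Lem07} and to L\'evy driven equations in \cite{Pan08}. Pag\`es and Rey built an abstract framework from these arguments in \cite{PR20}, and applied it in \cite{PR19} to the Milstein scheme and to censored jumps. Later work has turned to total variation distance \cite{BQ}, law dependent dynamics \cite{ABCK} and mean Wasserstein rates \cite{PP26}.

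The proofs in \cite{Lem07,Pan08,PR20,PR19} follow the plan of \cite{LP02,LP03}. A drift inequality, called recursive control, is established first. The weighted sums are then split into a telescopic part and a martingale. Chow's theorem is applied to the martingale, which requires a second family of estimates, called growth control. This is done once for the Lyapunov function and again for test functions, and the estimates are redone for each scheme and each growth regime.

We show that the recursive control suffices. Lemma \ref{lem:key} bounds the accumulated drift of a nonnegative process in terms of that drift and of the size of the process. Applied to a power of the Lyapunov function, it gives tightness. Applied to $\Vert f\Vert_\infty\pm f$, it identifies the limit. The growth control lemmas of \cite{PR19} thus disappear. We also replace its integral representation of the generator error by bounded, locally uniform convergence. From the earlier method we keep the recursive control, the summability and concavity arguments of \cite{LP03}, and the Echeverr\'ia--Weiss criterion. No result of \cite{PR19,PR20} is used.

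The main result is Theorem \ref{th:pol}, which corresponds to \cite[Theorem 3.1]{PR19}. (All our references to \cite{PR19} concern its arXiv version.) That theorem involves four exponents, and for a small set of them it is false. We prove it for all exponents for which it is true, and give a counterexample for each of the others. For the usual weights, with $\eta_n/\gamma_n$ non-increasing, there is no exception. Theorems \ref{th:exp} and \ref{th:jump} correspond to \cite[Theorems 3.2 and 3.3]{PR19}. These also need a change of hypothesis, which we state and justify by an example.

Section \ref{sec:gen} contains the general argument and Section \ref{sec:app} the applications. The proof of the main result consists of Section \ref{sec:gen}, Lemma \ref{lem:Lambda}, and Propositions \ref{prop:pol} and \ref{prop:inf}.

\section{Convergence to invariant distributions - A one-sided approach}\label{sec:gen}

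\subsection{Presentation of the framework}

\subsubsection{Notations and construction of the random measures}

The letters $C,c$ denote positive constants that may change from line to line. We write $\mathcal C_K^2$ for the compactly supported $\mathcal C^2$ functions on $\R^d$.

As in \cite{PR19}, $(X_t)_{t\geqslant0}$ is a Feller process on $\R^d$ whose generator $A$ has $\mathcal C^2_K$ in its domain. It is \emph{the} solution of its equation, in the sense that the martingale problem for $(A,\mathcal C^2_K)$ is well posed. The Echeverr\'ia--Weiss theorem \cite[Chapter 4, Theorem 9.17]{EK} then says that a probability measure $\nu$ is invariant as soon as $\nu(Af)=0$ for every $f\in\mathcal C_K^2$. This is the only use of well-posedness.

The steps satisfy $\gamma_n>0$, $\gamma_n\to0$ and $\sum\gamma_n=\infty$. The weights satisfy $\eta_n\geqslant0$ and $H_n\to\infty$; indices with $H_n=0$ are ignored. The scheme $(\X_n)$ is a Markov chain whose $n$-th transition kernel is $Q_n$, and $\nu_n^\eta$ is given by \eqref{eq:nu}. We set
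\[
\At_nf=\frac{Q_nf-f}{\gamma_n},\qquad w_n=\frac{\eta_n}{\gamma_nH_n}.
\]
A sequence $(\theta_n)$ is \emph{admissible} if it is nonnegative, non-increasing and $\sum\theta_n\gamma_n<\infty$.

For $G:\R^d\to\R_+$, we denote by $\CV(G)$ the conclusion that, almost surely:
\begin{itemize}
\item[(i)] $\sup_n\nu_n^\eta(G)<\infty$ and $(\nu_n^\eta)$ is tight;
\item[(ii)] every weak limit point of $(\nu_n^\eta)$ is invariant for $(X_t)_{t\geqslant0}$;
\item[(iii)] if the invariant distribution $\nu$ is unique, then $\nu_n^\eta(f)\to\nu(f)$ for every continuous $f$ such that $f=o(G)$ at infinity.
\end{itemize}

\subsubsection{Assumptions on the random measures}

\paragraph{Recursive control.} For Borel functions $\Psi,h:\R^d\to\R_+$ with $\inf\Psi>0$,
\[
\RC(\Psi,h)\quad\equiv\qquad\exists\, n_0,C_0\geqslant 0,\quad\forall n>n_0,\quad\At_n\Psi\leqslant C_0-h\Psi .
\]
Our conclusions do not depend on the first terms of the chain. We may therefore increase $n_0$ when needed and, by conditioning, take $\X_{n_0}$ deterministic. Series start at $n_0$.

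\paragraph{Infinitesimal generator approximation.}
\[
\mathcal E\quad\equiv\qquad\forall f\in\mathcal C^2_K,\quad\At_nf\to Af\text{ locally uniformly and }\limsup_n\Vert\At_nf\Vert_\infty<\infty .
\]

\paragraph{Step Weight assumptions.} For $\rho\in[1,2]$ and a Borel function $G\geqslant0$,
\begin{align*}
\SW_1(\rho)\quad&\equiv\qquad w_n^\rho\leqslant\theta_n\text{ for some admissible sequence }(\theta_n),\\
\SW_2(G)\quad&\equiv\qquad\textstyle\sum_n(w_{n+1}-w_n)_+\,G(\X_n)<\infty\quad a.s.
\end{align*}
They follow from the assumptions of \cite{PR19}; see Section \ref{sec:sw}.

\subsection{Convergence}

\subsubsection{A one-sided law of large numbers}

\begin{lemma}\label{lem:key}
Let $\rho\in[1,2]$. Let $S_n\geqslant0$ and $D_n\in\R$ be adapted to a filtration $(\mathcal F_n)$, with
\[
\E[S_{n+1}\mid\mathcal F_n]\leqslant S_n-D_n\qquad\text{and}\qquad\sum_n\E\big[S_n^{\rho-1}(D_n)_+\big]<\infty
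\]
(where $0^0=1$). Then $Z_m:=\sup_{m\leqslant j\leqslant n}\sum_{k=j}^{n-1}D_k$, the supremum being over $j$ and $n$, tends to $0$ a.s.\ as $m\to\infty$.
\end{lemma}

\begin{proof}
For $y,z\geqslant0$, let
\[
\Phi(y,z)=(y+z)^\rho-z^\rho .
\]
Then $\Phi(0,z)=0$ and $\Phi(y,z)\geqslant y^\rho$. Since $z\mapsto z^{\rho-1}$ is non-decreasing and concave, so is $z\mapsto\Phi(y,z)$.

Fix $m$, and set $Y_m=0$ and $Y_{n+1}=(Y_n+D_n)_+$, so that $Z_m=\sup_nY_n$. As $Y_{n+1}$ is $\mathcal F_n$-measurable, Jensen's inequality gives
\[
\E[\Phi(Y_{n+1},S_{n+1})\mid\mathcal F_n]\leqslant\Phi(Y_{n+1},S_n-D_n)\leqslant\Phi(Y_n,S_n)+\rho S_n^{\rho-1}(D_n)_+ .
\]
For the second inequality, note that the middle term vanishes if $Y_{n+1}=0$, and otherwise equals $\Phi(Y_n,S_n)+S_n^\rho-(S_n-D_n)^\rho$. Stopping when $Y_n$ first exceeds $\varepsilon$, we get
\[
\varepsilon^\rho\,\PP(Z_m>\varepsilon)\leqslant\rho\sum_{n\geqslant m}\E\big[S_n^{\rho-1}(D_n)_+\big].
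\]
Thus $Z_m\to0$ in probability, hence a.s.\ because $(Z_m)$ is non-increasing.
\end{proof}

\begin{remark}
We have not found this lemma in the literature, but its ingredients are classical. The sequence $(Y_n)$ is Lindley's recursion \cite{Lindley}. For $\rho=2$, the function $\Phi=y^2+2yz$ underlies the energy formula for potentials \cite{Meyer}. Proving an inequality through such a function is the method of Burkholder \cite{Burk}.
\end{remark}

The next lemma is a version of \cite[Lemma 4]{LP03} and \cite[Proposition 3]{Lem07}.

\begin{lemma}\label{lem:sum}
Assume $\RC(\Psi,h)$ and let $(\theta_n)$ be admissible. Then
\[
\sum_n\theta_n\gamma_{n+1}\E[(1+h\Psi)(\X_n)]<\infty\qquad\text{and}\qquad\sup_n\theta_n\Psi(\X_n)<\infty\quad a.s.
\]
\end{lemma}

\begin{proof}
We have $\sum\theta_n\gamma_{n+1}\leqslant\sum\theta_{n+1}\gamma_{n+1}+\theta_{n_0}\sup_n\gamma_n<\infty$. Both claims follow because
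\[
\theta_n\Psi(\X_n)+\sum_{n_0\leqslant k<n}\theta_k\gamma_{k+1}(h\Psi)(\X_k)+C_0\sum_{k\geqslant n}\theta_k\gamma_{k+1}
\]
is a nonnegative supermartingale.
\end{proof}

\begin{proposition}\label{prop:lln}
Assume $\RC(\Psi,h)$, $\SW_1(\rho)$ and $\SW_2(G)$. Let $g_n$ be real Borel functions such that, for large $n$,
\[
\At_nG\leqslant-g_n\qquad\text{and}\qquad G^{\rho-1}(g_n)_+\leqslant C(1+h\Psi).
\]
Then $\displaystyle\limsup_n\frac1{H_n}\sum_{k=1}^n\eta_kg_k(\X_{k-1})\leqslant0$ a.s.
\end{proposition}

\begin{proof}
Set
\[
S_n=w_nG(\X_n),\quad d_n=w_{n+1}\gamma_{n+1}g_{n+1}(\X_n),\quad D_n=d_n-(w_{n+1}-w_n)_+G(\X_n).
\]
In the filtration of the chain, $\E[S_{n+1}\mid\mathcal F_n]\leqslant S_n-D_n$. Since $w_n^{\rho-1}w_{n+1}\leqslant\theta_n$, we have
\[
S_n^{\rho-1}(D_n)_+\leqslant C\theta_n\gamma_{n+1}(1+h\Psi)(\X_n).
\]
By Lemma \ref{lem:sum}, Lemma \ref{lem:key} applies, and by $\SW_2(G)$ its conclusion also holds for $(d_n)$. So, a.s., for each $\varepsilon>0$ there is $m$ such that $\sum_{k=j}^{n-1}d_k\leqslant\varepsilon$ whenever $m\leqslant j\leqslant n$. Then
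\[
\sum_{k=m+1}^n\eta_kg_k(\X_{k-1})=\sum_{k=m}^{n-1}H_{k+1}d_k
=H_m\sum_{k=m}^{n-1}d_k+\sum_{j=m}^{n-1}\eta_{j+1}\sum_{k=j}^{n-1}d_k\leqslant\varepsilon H_n .\qedhere
\]
\end{proof}

\subsubsection{Almost sure tightness and identification of the limit}

\begin{theorem}\label{th:gen}
Let $\rho\in[1,2]$ and $0<t\leqslant1/\rho$. Assume $\RC(\Psi,h)$, $\SW_1(\rho)$, $\SW_2(\Psi^t)$, and that $h\Psi^t\to\infty$ at infinity. Then part (i) of $\CV(h\Psi^t)$ holds. If $\mathcal E$ holds too, so do (ii) and (iii).
\end{theorem}

\begin{proof}
(i) By concavity of $y\mapsto y^t$,
\[
\At_n\Psi^t\leqslant t\Psi^{t-1}\At_n\Psi\leqslant C-th\Psi^t .
\]
Apply Proposition \ref{prop:lln} with $G=\Psi^t$ and $g_n=th\Psi^t-C$. This is allowed because $G^{\rho-1}(g_n)_+\leqslant h\Psi^{t\rho}\leqslant Ch\Psi$. We obtain $\sup_n\nu_n^\eta(h\Psi^t)<\infty$ a.s., and tightness follows.

(ii) Let $f\in\mathcal C_K^2$. Apply Proposition \ref{prop:lln} with $G=\Vert f\Vert_\infty\pm f$ and $g_n=\mp\At_nf$. These functions are uniformly bounded, and $G\leqslant C\Psi^t$. The two signs together give
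\[
\frac1{H_n}\sum_{k=1}^n\eta_k\At_kf(\X_{k-1})\to0\quad a.s.
\]
By $\mathcal E$, it follows that $\limsup_n|\nu_n^\eta(Af)|\leqslant C\sup_n\nu_n^\eta(K^c)$ for every compact set $K$, with $C$ independent of $K$. By tightness, $\nu_n^\eta(Af)\to0$ a.s. The space $A(\mathcal C_K^2)\subset\mathcal C_0(\R^d)$ is separable for the sup norm, so one null set serves for all $f$. Every limit point thus satisfies the Echeverr\'ia--Weiss criterion.

(iii) By (i) and (ii), $\nu_n^\eta\to\nu$ weakly, and $f$ is uniformly integrable for $(\nu_n^\eta)$ by (i).
\end{proof}

\subsection{About Step Weight assumptions}\label{sec:sw}

Let $r_n=(\eta_{n+1}/\gamma_{n+1}-\eta_n/\gamma_n)_+$. Let $\epsilon$ be a positive function such that $\epsilon(\gamma)/\gamma$ is non-increasing, for instance $\epsilon(\gamma)=\gamma^{\rho/2}$. The assumptions used in \cite{PR19} are
\begin{align*}
\SW_{\mathcal I}(\rho,\epsilon)\quad&\equiv\qquad\big(w_n^\rho\,\epsilon(\gamma_n)/\gamma_n\big)\text{ is admissible},\\
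\SW_{\mathcal{II}}(G)\quad&\equiv\qquad\textstyle\sum_nr_nG(\X_n)/H_{n+1}<\infty\quad a.s.,\\
\SW_{\mathcal{II}}\quad&\equiv\qquad\big(r_n/(\gamma_nH_n)\big)\text{ is admissible}.
\end{align*}

\begin{lemma}\label{lem:sw}\leavevmode
\begin{itemize}
\item[\textbf{A.}] $\SW_{\mathcal I}(\rho,\epsilon)$ implies $\SW_1(\rho)$, and $\SW_{\mathcal{II}}(G)$ implies $\SW_2(G)$.
\item[\textbf{B.}] $\RC(\Psi,h)$, $\SW_{\mathcal I}(\rho,\epsilon)$ and $\SW_{\mathcal{II}}$ imply $\SW_2(G)$ whenever $G\leqslant C(1+h\Psi)$.
\item[\textbf{C.}] If $(\eta_n/\gamma_n)$ is non-increasing, then $\SW_1(\rho)$ and $\SW_2(G)$ hold for all $\rho\in(1,2]$ and all $G$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{A.} The sequence $\epsilon(\gamma_n)/\gamma_n$ is bounded away from $0$, and $(w_{n+1}-w_n)_+\leqslant r_n/H_{n+1}$.

\textbf{B.} By the monotonicity in $\SW_{\mathcal I}(\rho,\epsilon)$, $w_{n+1}>w_n$ forces $\gamma_{n+1}>\gamma_n$. Hence $(w_{n+1}-w_n)_+\leqslant\gamma_{n+1}r_n/(\gamma_nH_n)$, and Lemma \ref{lem:sum} applies.

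\textbf{C.} The sequence $(w_n)$ is non-increasing and $\sum w_n^\rho\gamma_n\leqslant C\sum\eta_nH_n^{-\rho}<\infty$.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Notations}

Throughout, $V:\R^d\to[v_*,\infty)$, $v_*>0$, is a $\mathcal C^2$ function with
\[
\lim_{|x|\to\infty}V(x)=\infty,\qquad|\nabla V|^2\leqslant CV,\qquad\Vert D^2V\Vert_\infty<\infty .
\]
Thus $\sqrt V$ is Lipschitz. We call $L$ its Lipschitz constant and note that $V(x)\leqslant C(1+|x|^2)$. For a matrix, $|\sigma|^2=\Tr[\sigma\sigma^*]$. For $q\geqslant1$, let $\Lambda_q$ be the least nonnegative constant such that
\[
D^2V+(q-1)V^{-1}\nabla V^{\otimes2}\leqslant\Lambda_qI,\qquad\text{that is,}\qquad D^2(V^q)\leqslant q\Lambda_qV^{q-1}I .
\]
It is finite and non-decreasing in $q$. For $p\geqslant1$, the constant $\Vert\lambda_p\Vert_\infty$ of \cite{PR19} is $\Lambda_{2p-1}$. We set $K_p=\Lambda_1$ and $p^*=1$ for $p\leqslant1$, and
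\[
K_p=2^{(2p-3)_+}\Lambda_{2p-1},\qquad p^*=\tfrac12\big(1+2^{(2p-3)_+}(4p-3)\big)\geqslant2p-1\qquad\text{for }p>1 .
\]

\subsection{The Milstein scheme}

\subsubsection{Presentation and main result}

Consider the equation $dX_t=b(X_t)dt+\sigma(X_t)dW_t$, with generator $Af=\langle b,\nabla f\rangle+\frac12\Tr[\sigma\sigma^*D^2f]$. With $\sigma_i$ the $i$-th column of $\sigma$, let
\[
m_{ij}=\sum_l\partial_{x_l}\sigma_i\,\sigma_{l,j},\qquad\mm=\sum_{i,j,l}|\partial_{x_l}\sigma_i\,\sigma_{l,j}| .
\]
The Milstein scheme is $\X_n=\X_{n-1}+\Delta_n(\X_{n-1})$, where
\[
\Delta_n(x)=\gamma_nb(x)+\sqrt{\gamma_n}\,\sigma(x)U_n+\gamma_n\sum_{i,j}m_{ij}(x)\cW_n^{i,j}.
\]
The pairs $(U_n,\cW_n)$ are independent and centered. The $U_n$ are identically distributed with identity covariance. For $q\geqslant1$ and a continuous $\phi:[v_*,\infty)\to\R_+$ with $\phi(y)\leqslant Cy$, we consider
\begin{align*}
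M_q\quad&\equiv\qquad\sup_n\E\big[|U_n|^{2q}+|\cW_n|^{2q}\big]<\infty,\\
\mathfrak B(\phi)\quad&\equiv\qquad|b|^2+|\sigma|^2+\mm^2\leqslant C\,\phi\circ V .
\end{align*}

\paragraph{Polynomial case.} Here $\phi(y)=y^a$. The mean reverting assumption of \cite{PR19} is that, for some $\alpha>0$ and $\beta\in\R$,
\[
\mathcal R_p\quad\equiv\qquad\langle\nabla V,b\rangle+\tfrac12K_p|\sigma|^2\leqslant\beta-\alpha V^a .
\]

\begin{theorem}\label{th:pol}
Let $p>0$, $a\in(0,1]$, $s\geqslant1$ and $\rho\in[1,2]$ satisfy $p/s+a-1>0$ and
\begin{equation}\label{eq:sharp}
p\rho/s\leqslant p^* .
\end{equation}
Assume $M_{p\vee(p\rho/s)\vee1}$, $\mathfrak B(\phi)$, $\mathcal R_p$, $\SW_{\mathcal I}(\rho,\gamma^{\rho/2})$ and $\SW_{\mathcal{II}}(V^{p/s})$. Then $\CV(V^{p/s+a-1})$ holds.

If $p/s\leqslant p\vee1+a-1$, one may assume $\SW_{\mathcal{II}}$ instead of $\SW_{\mathcal{II}}(V^{p/s})$. If $p>1$ and $(\eta_n/\gamma_n)$ is non-increasing, \eqref{eq:sharp} may be dropped.
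\end{theorem}

\begin{remark}\label{rk:compare}
In place of \eqref{eq:sharp}, \cite[Theorem 3.1]{PR19} assumes $ap\rho/s\leqslant p+a-1$, that is, $p\rho/s\leqslant1+(p-1)/a$. This implies \eqref{eq:sharp} if $p\leqslant1$ or $a\geqslant1/2$. Moreover \eqref{eq:sharp} always holds if $\rho\leqslant s$, and if $p\geqslant9/5$ (then $p^*\geqslant2p$). Some exponents satisfy the condition of \cite{PR19} but not \eqref{eq:sharp}, for example $(p,a,s,\rho)=(\frac32,\frac14,1,2)$. For all of these the original statement is false, by Proposition \ref{prop:counter}.

Three further hypotheses of \cite{PR19} are not needed here: the sublinear growth of the coefficients, the bound $|\sigma|^2+\mm\leqslant CV^{p/s+a-1}$, and
\begin{equation}\label{eq:var}
\frac1{H_n}\sum_{k=1}^n|\eta_{k+1}/\gamma_{k+1}-\eta_k/\gamma_k|\to0 .
\end{equation}
\end{remark}

\paragraph{Exponential case.} Here $(U_n,\cW_n)$ has the law of $\big(W_1,(\int_0^1W^j_udW^i_u)_{i,j}\big)$. The noise need not be commutative. For some $\alpha>0$ and $\beta\in\R$, we assume
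\[
\mathcal R_{p,\lambda}\ \equiv\
\begin{cases}
V^{p-1}|\sigma|^2+\mm\text{ is bounded},\\
\langle\nabla V,b\rangle+\lambda pV^{p-1}|\sigma^*\nabla V|^2+\frac12\Lambda_1|\sigma|^2\leqslant\beta-\alpha(\phi\circ V+V^{1-p}\mm^2).
\end{cases}
\]
Remark \ref{rk:exp} derives this from the corrected hypothesis of \cite[Theorem 3.2]{PR19}.

\begin{theorem}\label{th:exp}
Let $p\in(0,1/2]$, $\lambda>0$, $\rho\in[1,2]$, $s>\rho$, and let $\phi(y)\to\infty$ as $y\to\infty$. Assume $\mathfrak B(\phi)$, $\mathcal R_{p,\lambda}$, $\SW_{\mathcal I}(\rho,\gamma^{\rho/2})$ and $\SW_{\mathcal{II}}$. Then $\CV\big(\frac{\phi\circ V}{V}e^{\lambda V^p/s}\big)$ holds.
\end{theorem}

\subsubsection{Recursive control}

We fix $x$ and omit it from the notation. All constants and $o(1)$ terms are uniform in $x$. Let $\xi_n=|U_n|+\sqrt{\gamma_n}(1+|\cW_n|)$. Under $M_1$ and $\mathfrak B(\phi)$,
\begin{equation}\label{eq:mom}
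\E[\Delta_n]=\gamma_nb,\qquad\big|\E[\Delta_n^{\otimes2}]-\gamma_n\sigma\sigma^*\big|\leqslant C\gamma_n^{3/2}\phi\circ V,\qquad|\Delta_n|\leqslant C\sqrt{\gamma_n\,\phi\circ V}\,\xi_n .
\end{equation}

\paragraph{Polynomial case.} The following lemma is only needed when $p>3/2$ and $p\rho/s>2p-1$. In all other cases the monotonicity of $\Lambda_q$ suffices.

\begin{lemma}\label{lem:Lambda}
$\Lambda_{p^*}\leqslant K_p$.
\end{lemma}

\begin{proof}
We may assume $p>1$. Let $q=2p-1$, and let $u$ be the restriction of $\sqrt V$ to a line run at unit speed. Then $2uu''+(4q-2)u'^2\leqslant\Lambda_q$. Suppose $(4q-2)u'(0)^2>\Lambda_q$, and orient the line so that $u'(0)<0$. Then $u''<0$ wherever $u'\leqslant u'(0)$. So $u'\leqslant u'(0)$ on $\R_+$, which contradicts $u>0$. Hence $|\nabla V|^2/V\leqslant2\Lambda_q/(2q-1)$, and
\[
\Lambda_{p^*}\leqslant\Lambda_q+(p^*-q)\frac{2\Lambda_q}{2q-1}=\frac{2p^*-1}{4p-3}\Lambda_q=K_p .\qedhere
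\]
\end{proof}

\begin{proposition}\label{prop:pol}
Let $1\leqslant q\leqslant p^*$ and $\phi(y)=y^a$. Then $M_q$, $\mathfrak B(\phi)$ and $\mathcal R_p$ imply $\RC(V^q,cV^{a-1})$ for some $c>0$.
\end{proposition}

\begin{proof}
By \eqref{eq:mom} and the Lipschitz property of $\sqrt V$, we have $V\leqslant V(x)(1+C\sqrt{\gamma_n}\xi_n)^2$ on the segment $[x,x+\Delta_n]$. Taylor's formula gives
\[
V^q(x+\Delta_n)-V^q\leqslant qV^{q-1}\Big(\langle\nabla V,\Delta_n\rangle+\tfrac12\Lambda_q|\Delta_n|^2(1+C\sqrt{\gamma_n}\xi_n)^{2q-2}\Big).
\]
Moreover $\E\big[\xi_n^2\big((1+C\sqrt{\gamma_n}\xi_n)^{2q-2}-1\big)\big]\to0$. This is trivial for $q=1$. For $q>1$ it follows from $M_q$ and the bound $(1+y)^{2q-2}-1\leqslant\varepsilon+C_\varepsilon y^{2q-2}$, $y\geqslant0$. Using \eqref{eq:mom} and $\Lambda_q\leqslant K_p$, we get for large $n$
\begin{align*}
\At_nV^q&\leqslant qV^{q-1}\big(\langle\nabla V,b\rangle+\tfrac12K_p|\sigma|^2+o(1)V^a\big)\\
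&\leqslant qV^{q-1}\big(\beta-\tfrac\alpha2V^a\big)\leqslant C-cV^{q+a-1}.\qedhere
\end{align*}
\end{proof}

\paragraph{Exponential case.} As in \cite{Lem07,PR19}, we separate the Gaussian linear term by H\"older's inequality.

\begin{proposition}\label{prop:exp}
Under the assumptions of Theorem \ref{th:exp}, $\RC(e^{\lambda V^p},c\,\phi\circ V/V)$ holds for some $c>0$.
\end{proposition}

\begin{proof}
We drop the index $n$. Let $u=\lambda V^p$ and $\kappa=\lambda pV^{p-1}(x)$. The function $u$ is Lipschitz since $p\leqslant1/2$, and by concavity
\[
u(x+y)-u(x)\leqslant\kappa\big(\langle\nabla V,y\rangle+\tfrac12\Lambda_1|y|^2\big).
\]
Let $\Delta'=\gamma b+\sqrt\gamma\sigma U$. Use this inequality once with $y=\Delta$, and once with $y=\Delta'$ together with the Lipschitz property. This gives
\[
u(x+\Delta)-u(x)\leqslant\kappa\langle\nabla V,\Delta'\rangle+\kappa\Lambda_1\gamma^2|b|^2+R,\qquad R=R_1\wedge R_2,
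\]
where
\[
R_1=\kappa\big(\langle\nabla V,\Delta-\Delta'\rangle+\tfrac12\Lambda_1|\Delta|^2\big),\qquad R_2=C\gamma(\kappa|\sigma|^2+\mm)(|U|^2+|\cW|).
\]
As $\kappa|\nabla V|$ is bounded, $|R|\leqslant R_2$ for $C$ large enough. The factor $\kappa|\sigma|^2+\mm$ is bounded. The variable $|U|^2+|\cW|$ has an exponential moment, because $\cW$ lies in the second Wiener chaos \cite[Chapter 6]{Janson}. From $e^{2R}\leqslant1+2R_1+2R_2^2e^{2R_2}$ and \eqref{eq:mom} we deduce, for small $\gamma$,
\[
\tfrac12\ln\E[e^{2R}]\leqslant\gamma\kappa\Big(\tfrac12\Lambda_1|\sigma|^2+C\sqrt\gamma\,(\phi\circ V+V^{1-p}\mm^2)\Big).
\]
Also $\frac12\ln\E[e^{2\kappa\langle\nabla V,\Delta'\rangle}]=\gamma\kappa(\langle\nabla V,b\rangle+\kappa|\sigma^*\nabla V|^2)$. The Cauchy--Schwarz inequality and $\mathcal R_{p,\lambda}$ now give, for large $n$,
\[
Q_ne^u\leqslant e^u\exp\big(\gamma\kappa(\beta-\tfrac\alpha2\phi\circ V)\big).
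\]
On the compact set $\{\alpha\,\phi\circ V\leqslant4|\beta|\}$, the right side is at most $e^u+C\gamma$. Elsewhere it is at most $e^ue^{-2\gamma h}$, with $h=c\,\phi\circ V/V$. Since $h$ is bounded, $e^{-2\gamma h}\leqslant1-\gamma h$ for small $\gamma$.
\end{proof}

\subsubsection{Proof of the infinitesimal estimation}

\begin{proposition}\label{prop:inf}
$M_1$ and $\mathfrak B(\phi)$ imply $\mathcal E$.
\end{proposition}

\begin{proof}
Let $f\in\mathcal C_K^2$ and let $\omega$ be the modulus of continuity of $D^2f$, which is bounded. For $x$ in a compact set, Taylor's formula and \eqref{eq:mom} give
\[
|\At_nf(x)-Af(x)|\leqslant C\sqrt{\gamma_n}+C\,\E\big[\xi_n^2\,\omega(C\sqrt{\gamma_n}\xi_n)\big].
\]
This tends to $0$ because $(\xi_n^2)$ is uniformly integrable: the $U_n$ have a common law and $\xi_n-|U_n|\to0$ in $L^2$.

Now let $f$ vanish outside the ball of radius $R\geqslant1$. For $|x|>2R$, Chebyshev's inequality gives
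\[
|\At_nf(x)|\leqslant\frac{\Vert f\Vert_\infty}{\gamma_n}\,\PP\big(|\Delta_n|\geqslant|x|/2\big)\leqslant C\,\frac{V(x)}{|x|^2}\leqslant C .\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem \ref{th:pol}}

Let $q=p\vee(p\rho/s)\vee1$, so that $q\leqslant p^*$. We apply Theorem \ref{th:gen} with
\[
\Psi=V^q,\qquad h=cV^{a-1},\qquad t=\frac p{sq}\leqslant\frac1\rho .
\]
Then $\Psi^t=V^{p/s}$. The hypotheses are given by Proposition \ref{prop:pol}, Proposition \ref{prop:inf} and Lemma \ref{lem:sw}.A.

If $p/s\leqslant p\vee1+a-1$, then $\Psi^t\leqslant Ch\Psi$ and Lemma \ref{lem:sw}.B applies. If $p>1$, $(\eta_n/\gamma_n)$ is non-increasing and \eqref{eq:sharp} fails, replace $q$ by $p^*$ and $\rho$ by $sp^*/p\in(1,\rho)$, and use Lemma \ref{lem:sw}.C. \qed

\subsubsection{Proof of Theorem \ref{th:exp}}

Apply Theorem \ref{th:gen} with $\Psi=e^{\lambda V^p}$, $h=c\,\phi\circ V/V$ and $t=1/s$. Since $s>1$, we have $\Psi^t\leqslant C(1+h\Psi)$. The hypotheses are given by Propositions \ref{prop:exp} and \ref{prop:inf} and by Lemma \ref{lem:sw}.A and B. \qed

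\subsubsection{About the changes in the assumptions}

This part is not used in the proofs above.

\begin{proposition}\label{prop:counter}
Let $p>0$, $a\in(0,1]$, $s\geqslant1$ and $\rho\in[1,2]$ satisfy $p/s+a-1>0$ and $p\rho/s>p^*$. There is a one-dimensional example that satisfies \eqref{eq:var} and all the assumptions of Theorem \ref{th:pol} except \eqref{eq:sharp}, and for which
\[
\PP\Big(\sup_n\nu_n^\eta(V^{p/s+a-1})=\infty\Big)\geqslant\tfrac12 .
\]
\end{proposition}

\begin{proof}
Let $r=p/s\leqslant p^*$. Since $r+a-1>0$, we can choose
\[
p^*<q_-<q_0<q_+<\rho r\quad\text{with}\quad2q_-/\rho+a-1\geqslant r,\qquad\text{and}\qquad1/\rho<\vartheta<r/q_+<1 .
\]

\emph{Step 1. The scheme.} Take
\begin{equation}\label{eq:ex}
V=1+x^2,\qquad\sigma=V^{a/2},\qquad b=-(q_0-\tfrac12)\,xV^{a-1}.
\end{equation}
Let the $U_n$ be symmetric signs and $\cW_n=(U_n^2-1)/2=0$. The coefficients are Lipschitz and satisfy $\mathfrak B(\phi)$. We have $\Lambda_q=4q-2$ and $K_p=4p^*-2$, so $\mathcal R_p$ holds with $\alpha=2(q_0-p^*)$ and $\beta=2q_0-1$. For each real $q$, a third order expansion gives, uniformly in $x$,
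\begin{equation}\label{eq:exact}
\At_nV^q=V^{q+a-1}\Big(q\,\frac{1+2(q-q_0)x^2}{1+x^2}+O(\sqrt{\gamma_n})\Big).
\end{equation}

\emph{Step 2. The weights.} Take $\gamma_n=1/(1+\ln n)$ and $w_n=n^{-\vartheta}$. This means $H_1=1$ and $H_{n-1}/H_n=1-w_n\gamma_n$. Then $H_n\to\infty$ because $\vartheta<1$, and $\SW_{\mathcal I}(\rho,\gamma^{\rho/2})$ holds because $\vartheta\rho>1$. The quantity
\[
\frac{\eta_{n+1}/\gamma_{n+1}-\eta_n/\gamma_n}{H_{n+1}}=w_nw_{n+1}\gamma_{n+1}-(w_n-w_{n+1})
\]
is at most $w_n^2\gamma_{n+1}$, and is positive for large $n$. So the sum in \eqref{eq:var} is at most $C+w_{n+1}H_{n+1}$, and \eqref{eq:var} holds.

By \eqref{eq:exact}, $\RC(V^{q_-},cV^{a-1})$ holds. With $\theta_n=w_n^\rho$, we have
\[
w_n^2V^r\leqslant\theta_nV^{q_-+a-1}\,(\theta_nV^{q_-})^{2/\rho-1}.
\]
The two conclusions of Lemma \ref{lem:sum} therefore give $\SW_{\mathcal{II}}(V^r)$.

\emph{Step 3. Large excursions.} Choose $\vartheta'\in(\vartheta/r,1/q_+)$. For large $N$, let $v=N^{\vartheta'}$ and $\ell=\lceil v^{1-a}\rceil\leqslant N$. Let $T$ be the first $n\geqslant N$ with $V(\X_n)\geqslant v$. For $n>N$, \eqref{eq:exact} gives $\At_nV^{q_+}\geqslant c$, and one step at most doubles $V$. Optional stopping yields
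\[
cN\gamma_{2N}\,\PP(T>2N)\leqslant(2v)^{q_+},\qquad\text{so}\qquad\PP(T>2N)\to0 .
\]
On $\{V\geqslant v/2\}$, \eqref{eq:exact} gives $\At_nV^{-1}\leqslant Cv^{a-2}$. By optional stopping again, given $T\leqslant2N$, the probability that $V(\X_n)$ falls below $v/2$ within $\ell$ steps after $T$ is at most
\[
\tfrac v2\big(v^{-1}+C\ell\gamma_Nv^{a-2}\big)=\tfrac12+o(1).
\]
Hence, with probability at least $\frac12-o(1)$,
\[
\nu^\eta_{T+\ell}(V^{r+a-1})\geqslant\Big(1-\frac{H_T}{H_{T+\ell}}\Big)\Big(\frac v2\Big)^{r+a-1}\geqslant c\min\Big(v^{r+a-1},\frac{v^rN^{-\vartheta}}{\ln N}\Big),
\]
where we used $H_T/H_{T+\ell}\leqslant\exp(-\ell w_{3N}\gamma_{3N})$. The right side tends to infinity with $N$.
\end{proof}

The faulty step in \cite{PR19} is the growth control in its Lemma 3.2. For $2p>s$, the first order term there has size $V^{\rho(p/s+(a-1)/2)}$, which the condition $ap\rho/s\leqslant p+a-1$ does not control. This exponent is accounted for in \cite[(12)]{Pan08}.

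\begin{remark}\label{rk:exp}
The mean reverting assumption printed for \cite[Theorem 3.2]{PR19} is
\[
\Big\langle\nabla V,b+\tfrac12\sum_im_{ii}\Big\rangle+\frac1{\phi\circ V}\Big(\lambda pV^{p-1}|\sigma^*\nabla V|^2-\frac{V^{1-p}}{2C_\sigma}\ln\det(I-C_\sigma B)\Big)\leqslant\beta-\alpha\,\phi\circ V .
\]
Here $B=Lv_*^{p-1/2}\mm I+\Vert D^2V\Vert_\infty V^{p-1}\sigma^*\sigma$, $\inf C_\sigma>0$, and $I-C_\sigma B$ is positive definite.

With the factor $1/\phi\circ V$, that theorem is false. Take \eqref{eq:ex} with $a=p=1/2$, $\phi(y)=\sqrt y$, $\eta=\gamma$, $\rho=2$ and a small constant $C_\sigma$. The left side is $-(2q_0-\frac32-2\lambda)\sqrt V+O(1)$, and all the printed hypotheses hold for large $q_0$. By Theorem \ref{th:pol}, $\nu_n^\eta$ then converges to the invariant law. Its density is proportional to $V^{-q_0}$, which rules out the exponential bound.

Now delete this factor. The matrix $B$ is bounded, and $-C_\sigma^{-1}\ln\det(I-C_\sigma B)\geqslant\Tr B+c\Tr B^2$. So the logarithmic term contributes at least
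\[
\tfrac12\Lambda_1|\sigma|^2+cV^{1-p}\mm^2+\tfrac d2(V/v_*)^{1/2-p}L\sqrt V\,\mm .
\]
As $|\langle\nabla V,\frac12\sum_im_{ii}\rangle|\leqslant L\sqrt V\,\mm$, we obtain $\mathcal R_{p,\lambda}$, with new $\alpha$ and $\beta$, unless $(d,p)=(1,1/2)$. In that case we also replace $L$ by $2L$ in $B$. This restores the factor $2$ in the derivative of $y^{2p}$, which is dropped in the proof of \cite[Proposition 3.2]{PR19}. We make no claim in the degenerate case $p\lambda=0$, where $e^{\lambda V^p}$ is constant.
\end{remark}

\subsection{Application to censored jump processes}

Let $\pi$ be a measure on $F$, let $\zeta:F\times\R^d\to\R_+$ be bounded, and set $\mu_x(dz)=\zeta(z,x)\pi(dz)$. The process has drift $b$ and jumps from $x$ by $c(z,x)$ with intensity $\mu_x(dz)$. As in \cite{PR19}, the compensated drift $\tilde b(x)=b(x)+\int_Fc(z,x)\mu_x(dz)$ is assumed to be well defined. With $T_ug(y)=g(y+u)-g(y)-\langle\nabla g(y),u\rangle$, we have
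\[
Af(x)=\langle\tilde b,\nabla f\rangle(x)+\int_FT_{c(z,x)}f(x)\,\mu_x(dz),\qquad\text{and we set}\quad\tau_q(x)=\int_F|c(z,x)|^{2q}\mu_x(dz).
\]
The sets $F_\gamma$ increase to $F$ as $\gamma\downarrow0$, with $F_\gamma=F$ if $\pi(F)<\infty$. An Euler step of size $\gamma$ leads from $x$ to $x+\gamma\tilde b(x)+J_\gamma$. Here $(J_t)$ is the compensated L\'evy process with jumps $c(z,x)$ and intensity $\mu_x$ restricted to $F_\gamma$.

Let $p>0$ and $a\in(0,1]$. Let $q>1/2$, with $q\in[p,1]$ if $p\leqslant1$ and $q=p$ if $p>1$. Put $q'=q\wedge1$. For some $\alpha>0$ and $\beta\in\R$, we assume
\begin{align*}
\mathfrak B_q\quad&\equiv\qquad|\tilde b|^2\leqslant CV^a,\quad\tau_q\leqslant CV^{aq},\quad\tau_{q'}\leqslant CV^{aq'},\\
\mathcal R^{J}_{p,q}\quad&\equiv\qquad\langle\nabla V,\tilde b\rangle+\tfrac12\chi\leqslant\beta-\alpha V^a .
\end{align*}
If $p>1$, then $\chi=K_p(\tau_1+L^{2p-2}V^{1-p}\tau_p)$. If $p\leqslant1$, then $\chi=2p^{-1}KV^{1-p}\tau_q$, where $K\geqslant0$ is any constant such that $T_uV^p\leqslant K|u|^{2q}$ for all $u$. Finally, we consider
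\[
\mathcal T\quad\equiv\qquad\forall f\in\mathcal C_K^2,\quad\int_{F\setminus F_\gamma}T_{c(z,x)}f(x)\,\mu_x(dz)\xrightarrow[\gamma\to0]{}0\quad\text{locally uniformly in }x,
\]
which is automatic if $\pi(F)<\infty$.

\begin{theorem}\label{th:jump}
Let $\rho\in[1,2]$, $s\geqslant\rho$ and $p/s+a-1>0$. Assume $\mathfrak B_q$, $\mathcal R^J_{p,q}$, $\SW_{\mathcal{II}}(V^{p/s})$, and $\SW_{\mathcal I}(\rho,\epsilon)$ for some $\epsilon$ as in Section \ref{sec:sw}. Then part (i) of $\CV(V^{p/s+a-1})$ holds. Under $\mathcal T$, so do (ii) and (iii). If $p/s\leqslant p+a-1$, one may assume $\SW_{\mathcal{II}}$ instead of $\SW_{\mathcal{II}}(V^{p/s})$.
\end{theorem}

\begin{remark}
Apart from $\mathcal T$, these assumptions follow from those of \cite[Theorem 3.3]{PR19}. There $\epsilon$ is a sum of powers with exponents at most $1$. This forces $\rho>1$, since $\sum\eta_n/H_n=\infty$, and so $q\geqslant\rho/2>1/2$. For $p>1$, the function $\chi$ there is at least ours. For $p\leqslant1$, it corresponds to a constant $K$ at least equal to the $(2q-1)$-H\"older constant of $V^{p-1}\nabla V$, or to $K=\Lambda_1/2$ if $p=1$. When $p>1$ and $\pi(F)<\infty$, the same scheme is written there without compensation, and the growth bound is put on $b$. This is equivalent, since $|\tilde b-b|^2\leqslant C\tau_1$.

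Assumption $\mathcal T$ cannot be omitted. Let $d=1$, let $\pi$ be Lebesgue measure on $F=(0,\infty)$, and let $F_\gamma=(0,\gamma^{-1/2})$. Take $b(x)=-x-1$ and $c=1$. Let $\zeta(\cdot,x)$ be the indicator of $[1/|x|,1/|x|+1]$, and of $(0,1]$ for $x=0$. The process is an Ornstein--Uhlenbeck process with Poisson jumps. The hypotheses of \cite{PR19} hold with $V=1+x^2$, $p=q=a=1$, $s=\rho=2$ and $\eta_n=\gamma_n=1/(n+1)$. (For its pathwise condition on the jumps, note that a.s.\ $[0,\gamma]\times F_\gamma\times[0,1]$ contains no Poisson point for small $\gamma$.) Started at $1/2$, the scheme never jumps and $\X_n=1/(2n+2)$. So $\nu_n^\eta\to\delta_0$, which is not invariant.
\end{remark}

\subsubsection{Proof of the recursive mean reverting control}

\begin{proposition}\label{prop:jumprc}
$\mathfrak B_q$ and $\mathcal R^J_{p,q}$ imply $\RC(V^p,cV^{a-1})$ for some $c>0$.
\end{proposition}

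\begin{proof}
Fix $x$, let $\gamma=\gamma_n$ be small and let $y=x+\gamma\tilde b$. Functions without argument are evaluated at $x$. Since $|D^2(V^p)|\leqslant CV^{p-1}$ everywhere and $V$ is comparable to $V(x)$ on $[x,y]$,
\begin{equation}\label{eq:drift}
V^p(y)\leqslant V^p+p\gamma V^{p-1}\big(\langle\nabla V,\tilde b\rangle+C\gamma V^a\big)\leqslant(1+C\gamma)V^p .
\end{equation}
We claim that
\begin{equation}\label{eq:jump}
\E[V^p(y+J_\gamma)]\leqslant V^p(y)+p\gamma V^{p-1}\big(\tfrac12\chi+C\gamma V^a\big).
\end{equation}
By It\^o's formula, the process
\[
V^p(y+J_t)-\int_0^t\int_{F_\gamma}T_{c(z,x)}V^p(y+J_r)\,\mu_x(dz)\,dr
\]
is a local martingale. If $p\leqslant1$, the inner integral is at most $K\tau_q$, and Fatou's lemma gives \eqref{eq:jump}.

If $p>1$, Taylor's formula gives $T_uV^p(y')\leqslant\frac p2\Lambda_p(\sqrt V(y')+L|u|)^{2p-2}|u|^2$. So the inner integral is at most
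\[
\tfrac p2K_p\big(\tau_1V^{p-1}(y+J_r)+L^{2p-2}\tau_p\big)\leqslant C\big(V^p+V^p(y+J_r)\big).
\]
Gronwall's lemma for the localized process, \eqref{eq:drift} and Fatou's lemma give $\E[V^p(y+J_r)]\leqslant(1+C\gamma)V^p$ for $r\leqslant\gamma$. By Jensen's inequality, $\E[V^{p-1}(y+J_r)]\leqslant(1+C\gamma)V^{p-1}$. Inserting this in the left side of the last display proves \eqref{eq:jump}.

Together, \eqref{eq:drift} and \eqref{eq:jump} give $\At_nV^p\leqslant pV^{p-1}(\beta-\frac\alpha2V^a)\leqslant C-cV^{p+a-1}$ for large $n$.
\end{proof}

\subsubsection{Proof of the infinitesimal estimation}

\begin{proposition}\label{prop:jumpinf}
$\mathfrak B_q$ and $\mathcal T$ imply $\mathcal E$.
\end{proposition}

\begin{proof}
Fix $x$ and $\gamma=\gamma_n$. Let $\mathcal L$ be the generator of the L\'evy process $\Delta_t=t\tilde b(x)+J_t$. It commutes with translations. As $2q'\in(1,2]$, we have $|T_ug|\leqslant C\Vert g\Vert_{\mathcal C^2}|u|^{2q'}$, and hence $\Vert\mathcal Lg\Vert_\infty\leqslant C(|\tilde b|+\tau_{q'})(x)\Vert g\Vert_{\mathcal C^2}$. For $f\in\mathcal C_K^2$, Dynkin's formula gives
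\[
|\At_nf(x)-\mathcal Lf(x)|\leqslant C(|\tilde b|+\tau_{q'})(x)\,\sup_{t\leqslant\gamma}\E\Vert f(\cdot+\Delta_t)-f\Vert_{\mathcal C^2}.
\]
The Burkholder--Davis--Gundy inequality and the subadditivity of $y\mapsto y^{q'}$ give $\E|J_t|^{2q'}\leqslant Ct\,\tau_{q'}(x)$. So the right side tends to $0$ locally uniformly in $x$. By $\mathcal T$, the same is true of $\mathcal Lf(x)-Af(x)$.

For large $|x|$ and small $\gamma$, we have $\gamma|\tilde b(x)|\leqslant|x|/4$, and therefore
\[
|\At_nf(x)|\leqslant\frac{\Vert f\Vert_\infty}\gamma\,\PP\big(|J_\gamma|\geqslant|x|/4\big)\leqslant C\,\frac{\tau_{q'}(x)}{|x|^{2q'}}\leqslant C .\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem \ref{th:jump}}

Apply Theorem \ref{th:gen} with $\Psi=V^p$, $h=cV^{a-1}$ and $t=1/s$. The hypotheses are given by Propositions \ref{prop:jumprc} and \ref{prop:jumpinf} and by Lemma \ref{lem:sw}. \qed

\end{document}
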